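# Multiclass Boosting and the Capacity of a Weak Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a boosting algorithm must pass to its weak learner. The target is a plurality vote with margin $\gamma$ over a finite base class $\mathcal H$ with $k$ labels. The weak learner is a black box that minimizes a given loss over $\mathcal H$, exactly or approximately, on $m$ examples chosen by the booster. For the classification loss, Brukhim, Hazan, Moran, Mukherjee and Schapire gave an upper bound quadratic in $k$, and a polynomial trade-off between examples and calls for boosters that output plurality votes.

We find the worst-case threshold, including its leading constant, for every finite loss matrix and for unrestricted boosters. Fix the loss, the margin and the learner's accuracy, and let $m$ grow. There is a capacity $C$, given by a minimax formula, with the following property. At any rate $\ln|\mathcal H|/m$ below $C$, logarithmically many calls suffice. At any rate above $C$, every booster with subexponentially many calls and training examples has error close to $1/2$ on some instance.

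For exact minimization and $\gamma\le 1/4$, the classification loss has threshold $m=(1-O(\gamma))\,k\ln|\mathcal H|/\gamma^2$. The factor $k$ depends delicately on the loss. For large $k$, a small random perturbation of the loss removes it. When the labels are binary strings, a prefix loss reduces it to $1+\log_2k$, whereas the Hamming loss has capacity zero.

## 1 Introduction

A boosting algorithm solves one large learning problem by posing many small ones to a weak learner. The method is useful only if these subproblems really are small. This is a concern when there are many labels, as when a label is a word, a leaf of a taxonomy, or an entire sequence.

Brukhim, Hazan, Moran, Mukherjee and Schapire [1] examined the issue in the following model. The weak learner is an agnostic learner for a simple class $\mathcal H$ under the classification loss, and the target is a large-margin plurality vote over $\mathcal H$. Their booster needs a training set that is logarithmic in $k$, yet it passes about $k^2$ examples to the weak learner in each round. They also proved that the number of calls times the number of examples per call must be $\Omega(k)$, for boosters that output a plurality vote and reach error $2\gamma$.

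**What determines the cost?** These bounds leave open the true number of examples per call, and whether more calls or a different aggregation rule can reduce it. They also leave open the role of the loss. The pairwise objective of Mukherjee and Schapire [2] incurs no factor of $k$, so the cost must come from some property of the loss that the weak learner minimizes. We answer these questions with a single formula.

### 1.1 Contributions

We consider an arbitrary finite loss matrix $L$, and a weak learner that minimizes the average loss on $m$ examples to within $\varepsilon$. We measure the base class by $\ln|\mathcal H|$, and call $\ln|\mathcal H|/m$ the *rate*.

**A Capacity Theorem.** We define a number $C=C(L,\gamma,\varepsilon)$ and prove that it is the critical rate for black-box boosting, as $m\to\infty$ with $L,\gamma,\varepsilon$ fixed. Below $C$, Algorithm 1 learns with a number of calls logarithmic in the size of its training set (Theorem 4). Above $C$, no booster with $e^{o(m)}$ calls and training examples can guarantee error bounded below $1/2$ (Theorem 9). The lower bound allows arbitrary queries, unlimited computation and any form of output.

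**The Cost of Particular Losses.** The critical sample size is therefore $\ln|\mathcal H|/C$. The table gives its value for $\gamma\le1/4$. Here $I(\gamma)$ is the capacity, in nats, of the binary symmetric channel with crossover probability $(1-\gamma)/2$, and $\kappa=d(|\Sigma|-1)+1$.

| Weak learner's loss | $C>0$ exactly when | $1/C$ at $\varepsilon=0$ |
|---|---|---|
| Classification, two labels | $\varepsilon<\gamma/2$ | $1/I(\gamma)$ |
| Classification, $k$ labels | $\varepsilon<\gamma/k$ | between $(1-2\gamma)k/\gamma^2$ and $k/\gamma^2$ |
| Prefix loss on $\Sigma^d$ | $\varepsilon<\gamma/\kappa$ | between $(1-2\gamma)\kappa/\gamma^2$ and $\kappa/\gamma^2$ |
| Hamming loss on $\Sigma^d$, $d\ge2$ | never | $\infty$ |
| Classification loss randomly perturbed by $\eta$ (large $k$, with high probability) | $\varepsilon<\Theta(\eta\gamma)$ | $O(1/(\eta\gamma)^2)$ |

For the classification loss we also obtain a non-asymptotic bound of $O(k\ln|\mathcal H|/\gamma^2)$ examples per call, with a number of calls logarithmic in $k$.

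### 1.2 Related work

The closest work is [1], which builds on the weak learning condition of [2] and on the study of simple base classes by Alon, Gonen, Hazan and Moran [3]. Our lower bound is exponential and applies to all black-box boosters, but it needs $\ln|\mathcal H|$ to be large relative to $k$. The bound of [1] holds already at constant Natarajan dimension.

Brukhim, Hanneke and Moran [4] propose an improper booster and report sample and oracle complexities independent of $k$. Our lower bound covers improper boosters. Thus, in the model defined below, a change of aggregation rule cannot remove $k$ from the weak learner's sample size. We make no claim about other formulations. Brukhim, Daniely, Mansour and Moran [5] avoid dependence on $k$ by using a weak learner that accepts lists as hints. Bressan et al. [6, 7] study boostability under cost-sensitive and more general guarantees. Those guarantees bound the weak learner's loss in absolute terms, whereas ours are relative to a base class and a finite sample.

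Our algorithm uses Hedge [8] in the usual game-theoretic way. Lower bounds that answer queries with random, uninformative hypotheses go back to Freund [9] and are central to work on parallel boosting [10, 11]. To obtain the exact constant we use tools from rate-distortion theory: random coding [12], universal codes [13], and the dual form of the rate-distortion function [14]. The use of random signs in Section 4.3 is related to boosting with output codes [15].

## 2 Background

Let $\mathcal X$ be a countable domain, let $\mathcal Y=[k]$ with $k\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be finite. A distribution $\lambda$ over $\mathcal H$ gives each point $x$ a *profile* $p_\lambda(x)\in\Delta_{\mathcal Y}$, the law of $h(x)$ for $h\sim\lambda$. For $\gamma\in(0,1)$, let

$$M_y=\{p\in\Delta_{\mathcal Y}:\ p_y-p_\ell\ge\gamma\text{ for all }\ell\ne y\}.$$

A distribution $\mathbf D$ over $\mathcal X\times\mathcal Y$ is *$\gamma$-realizable* if some $\lambda$ has $p_\lambda(x)\in M_y$ almost surely. The booster receives $n$ independent examples from $\mathbf D$ and is judged by classification error.

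The weak learner has its own loss $L:\mathcal Y\times\mathcal Z\to[0,1]$, where $\mathcal Z$ is a finite set of training labels. The classification loss has $\mathcal Z=\mathcal Y$ and $L(u,z)=\mathbb 1[u\ne z]$. A *query* is a multiset $Q$ of pairs in $\mathcal X\times\mathcal Z$, and $L(h,Q)=\sum_{(x,z)\in Q}L(h(x),z)$.

**Definition 1** (*Weak learner*). *Let $\varepsilon\in[0,1]$. An $(m,\varepsilon)$-weak learner for $\mathcal H$ accepts any query with $|Q|\le m$ and returns $h\in\mathcal H$ such that*

$$L(h,Q)\le\min_{h'\in\mathcal H}L(h',Q)+\varepsilon|Q|.$$

For $\varepsilon=0$ this is an empirical risk minimizer, as in the resampling model of [1], except that we let the booster choose the sample outright. Reweighting is treated in Corollary 10.

### 2.1 The capacity

A *block* $\beta$ is a nonempty finite multiset of training labels, to be attached to a single point. Write $L(u,\beta)=\sum_{z\in\beta}L(u,z)$, and extend $L$ linearly to profiles in its first argument. For $\theta>0$ and $v,r\in\Delta_{\mathcal Y}$, define

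$$\psi(\theta,v,r,\beta)=\frac{-\ln\mathbb E_{u\sim v}\,e^{-\theta L(u,\beta)}-\theta L(r,\beta)}{|\beta|}-\theta\varepsilon. \tag{1}$$

This is a Chernoff exponent per example. It bounds the chance that a hypothesis guessing independently from $v$ does as well, up to $\varepsilon$, as a voter with profile $r$.

Call $(p,q)$ a *rival pair* if $p\in M_a$ and $q\in M_b$ for some $a\neq b$.

**Definition 2** (*Capacity*).

$$C(L,\gamma,\varepsilon)=\inf_{(p,q)\text{ rival}}\ \sup_{\theta>0}\ \inf_{v\in\Delta_{\mathcal Y}}\ \sup_{r\in\{p,q\},\ \beta}\ \psi(\theta,v,r,\beta).$$

Letting $\theta\to0$ shows that $C\ge0$. Taking $v$ uniform shows that $C\le\ln k$.

We will often use the normalized loss $\tilde L(u,\beta)=L(u,\beta)-\min_{u'}L(u',\beta)\ge0$. Replacing $L$ by $\tilde L$ changes neither (1) nor the difference between the losses of two hypotheses.

## 3 Boosting below capacity: algorithm and analysis

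The algorithm needs only finitely many of the values $\theta$ and blocks $\beta$ in Definition 2. A *certificate of value $V$* is a finite set $\Theta\subset(0,\infty)$ and a finite set $\mathcal B$ of blocks such that every rival pair $(p,q)$ has a $\theta\in\Theta$ with

$$\max_{r\in\{p,q\},\ \beta\in\mathcal B}\psi(\theta,v,r,\beta)\ge V\qquad\text{for all }v\in\Delta_{\mathcal Y}. \tag{2}$$

**Lemma 3.** *Every $V<C$ is the value of a certificate.*

Fix a certificate of value $V$ and a rate $0<R<V$. Set

$$\tau=\frac{V-R}{6},\qquad \mu=\frac{mR}{R+\tau},\qquad K=\max_{\beta\in\mathcal B}|\beta|,$$

$$A_{\theta,\beta}=\theta\max_u\tilde L(u,\beta),\qquad G=\max_{\theta\in\Theta,\ \beta\in\mathcal B}\Big(\frac{2(e^{A_{\theta,\beta}}-1)}{|\beta|}+\theta\varepsilon\Big).$$

A *$\theta$-test* is a triple $j=(i,\beta,s)$, where $i\in[n]$, $\beta\in\mathcal B$, and $s$ is a multiple of $\tau|\beta|$ in $[0,A_{\theta,\beta}]$. There are at most $P=n|\mathcal B|(1+G/\tau)$ such tests. For a hypothesis $h$ and profiles $\mathbf p=(p_1,\dots,p_n)$, the *payoff* of the test is

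$$\varphi_j(h,\mathbf p)=\frac{s+1-e^{\,s-\theta\tilde L(h(x_i),\beta)}-\theta\tilde L(p_i,\beta)}{|\beta|}-\theta\varepsilon\ \in[-G,G]. \tag{3}$$

The parameter $s$ linearizes the logarithm in (1), so that payoffs can be averaged over rounds. The booster does not know the true profiles. In each round it therefore chooses any profiles that have the right winners and are compatible with the weak learner's answers.

---

**Algorithm 1** Boosting from a certificate

1. Input: $S=\{(x_i,y_i)\}_{i=1}^n$. For each $\theta\in\Theta$, let $D_1^\theta$ be uniform on the $\theta$-tests.
2. For $t=1,\dots,T$, where $T=\lceil 2G^2\ln P/\tau^2\rceil$:
   - (a) For each $\theta$, form a query $Q^\theta$. Independently for every test $j=(i,\beta,s)$, it contains $N_j\sim\mathrm{Poisson}(\mu D_t^\theta(j)/|\beta|)$ copies of $\{(x_i,z):z\in\beta\}$. If some $|Q^\theta|>m$, restart the round.
   - (b) Let $h_t^\theta$ be the weak learner's answer to $Q^\theta$.
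   - (c) By linear programming, find $\mathbf p_t\in\prod_iM_{y_i}$ with $\mathbb E_{j\sim D_t^\theta}\varphi_j(h_t^\theta,\mathbf p_t)\le R+3\tau$ for all $\theta$. If there is none, restart the round.
   - (d) Set $D_{t+1}^\theta(j)\propto D_t^\theta(j)\exp\big(\tau\varphi_j(h_t^\theta,\mathbf p_t)/G^2\big)$.
3. Let $v^\theta(x)$ be the empirical distribution of $h_1^\theta(x),\dots,h_T^\theta(x)$. Predict at $x$ a label $y$ for which some $r\in M_y$ satisfies
$$\psi(\theta,v^\theta(x),r,\beta)\le R+5\tau\qquad\text{for all }\theta\in\Theta,\ \beta\in\mathcal B.$$
   If there is no such label, predict $1$.

---

By (2), at most one label qualifies in step 3, since $R+5\tau<V$.

**Theorem 4** (*Upper bound*). *Fix a certificate of value $V>R>0$. Suppose that*

$$\ln|\mathcal H|\le Rm\qquad\text{and}\qquad m\ge m_0:=6|\Theta|\,\frac VR\Big(\frac{KG^2}{\tau^2}+\frac1\tau\Big).$$

*For every $(m,\varepsilon)$-weak learner and every $\gamma$-realizable distribution, with probability at least $1-\delta$, Algorithm 1 makes at most $|\Theta|\big(4T+\lceil8\ln(2/\delta)\rceil\big)$ calls and returns a classifier with error at most*

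$$\frac{|\Theta|\,T\ln|\mathcal H|+\ln(2/\delta)}{n}.$$

By Lemma 3, every rate $R<C$ is thus achievable with $O(\ln(n/\delta))$ calls. The constants depend only on $L,\gamma,\varepsilon,R$.

## 4 The sample complexity of weak learning

We first determine when the capacity is positive, and then evaluate it for particular losses. Throughout this section $|\mathcal H|\ge2$.

### 4.1 The critical accuracy

Define

$$\varepsilon^*(L,\gamma)=\min_{(p,q)\text{ rival}}\ \min_{v\in\Delta_{\mathcal Y}}\ \max_{r\in\{p,q\},\ z\in\mathcal Z}\big(L(v,z)-L(r,z)\big). \tag{4}$$

This is the least slack with which one guessing distribution can match two rival profiles on every training label. It can be computed with one linear program per pair of labels.

**Theorem 5** (*Critical accuracy*). *The capacity is positive if and only if $\varepsilon<\varepsilon^*$. If $\Delta=\varepsilon^*-\varepsilon>0$, then $C\ge2\Delta^2$, and Algorithm 1 can be run with $|\Theta|=1$,*

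$$m=O\big(\ln|\mathcal H|/\Delta^2\big)\qquad\text{and}\qquad T=O\big(\ln(n|\mathcal Z|/\Delta)/\Delta^2\big),$$

*where the constants are absolute.*

For example, let $\mathcal Y=\mathcal Z=\Sigma^d$ with $d,|\Sigma|\ge2$, and let $L$ be the fraction of mismatched positions. Fix all but two positions. On the strings $00,01,10,11$, put

$$p=\big(\tfrac12,\tfrac14,0,\tfrac14\big),\qquad q=\big(\tfrac14,\tfrac12,\tfrac14,0\big).$$

For $\gamma\le1/4$ these form a rival pair with the same marginals. Taking $v=p$ in (4) gives $\varepsilon^*\le0$. The Hamming loss therefore has capacity zero, even for exact minimization.

### 4.2 The classification loss and the prefix loss

Let $\mathcal Y=\Sigma^d$ with $|\Sigma|\ge2$, and let $\mathcal Z$ consist of the nonempty strings of length at most $d$. The *prefix loss* is $L(u,z)=\mathbb 1[z\text{ is not a prefix of }u]$. Equivalently, labels are the leaves of a complete tree, and a training label may be an internal node. Put $\kappa=d(|\Sigma|-1)+1$. The case $d=1$ is the classification loss, with $\kappa=k$.

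**Theorem 6** (*Prefix loss*). *Let $\gamma\le1/4$ and $\Gamma=\max\{\gamma-\kappa\varepsilon,0\}$. The prefix loss satisfies*

$$\frac{\Gamma^2}{\kappa}\le C\le\frac{\Gamma^2}{(1-2\gamma)\kappa}.$$

*For two labels and any $\gamma\in(0,1)$, we have exactly $C=I(\Gamma)$, where $I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)$.*

Giving up a constant factor yields a bound that holds for all class sizes. Its blocks are an integral form of the relabeling in [1, Lemma 2].

**Corollary 7.** *For the classification loss with $\varepsilon=0$, Algorithm 1 can be run with $|\Theta|=1$, $m=O(k\ln|\mathcal H|/\gamma^2)$ and $T=O(\ln(nk/\gamma)/\gamma^2)$, where the constants are absolute.*

### 4.3 A nearby loss without the factor $k$

Under the classification loss, no prediction is worse than a uniform guess by more than $1/k$. A training label therefore does little to discourage any one wrong answer. Slightly unequal penalties remove this obstacle.

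Let $\mathcal Z=\mathcal Y$ and $0<\eta\le1/2$. Set $L(z,z)=0$. Independently for each unordered pair of distinct labels, let $L(u,z)=L(z,u)$ be $1$ or $1-\eta$ with equal probability. This loss is a metric, and it is entrywise within $\eta$ of the classification loss.

**Theorem 8** (*Perturbed loss*). *Suppose that $\gamma\le1/2$, $k\ge16/(\eta\gamma)$ and $\sqrt{6\ln k/k}\le\gamma/40$. With probability at least $1-2/k$ over the loss,*

$$\eta\gamma/8\le\varepsilon^*\le2\eta\gamma.$$

By Theorem 5, accuracy $\eta\gamma/16$ and $O(\ln|\mathcal H|/(\eta\gamma)^2)$ examples per call then suffice. The same loss works for every finite base class.

## 5 Matching Lower Bounds

### 5.1 Model definition

A booster knows $\mathcal X,L,\gamma,\varepsilon,m$ and a bound on $|\mathcal H|$. It accesses $\mathcal H$ only through the weak learner, and it sees each returned hypothesis in full. It may be randomized and adaptive, and its queries may contain any points with any training labels. Its output may be any function from $\mathcal X$ to $\mathcal Y$.

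### 5.2 Results

**Theorem 9** (*Lower bound*). *Fix $L,\gamma,\varepsilon$ and $R>C$. There is $c>0$ such that the following holds for all sufficiently large $m$, on a domain of size $\lceil e^m\rceil$. For every booster using at most $e^{cm}$ training examples and at most $e^{cm}$ calls, there are a class with $\ln|\mathcal H|\le Rm$, an $(m,\varepsilon)$-weak learner for it, and a $\gamma$-realizable distribution on which the booster's expected error is at least $1/2-e^{-cm}$.*

An *$\varepsilon$-accurate reweighting learner* accepts any distribution on $\mathcal X\times\mathcal Z$ and returns a hypothesis in $\mathcal H$ whose expected loss is within $\varepsilon$ of the best. It is an $(m,\varepsilon)$-weak learner for every $m$, so it can be boosted when $\varepsilon<\varepsilon^*$. This threshold is also sharp.

**Corollary 10** (*Lower bound for reweighting*). *Fix $L,\gamma$ and $\varepsilon>\max\{\varepsilon^*,0\}$. There is $c>0$ such that, as $m\to\infty$, every booster using at most $e^{cm}$ training examples and calls has expected error at least $1/2-o(1)$ for some class with $\ln|\mathcal H|\le m$, some randomized $\varepsilon$-accurate reweighting learner, and some $\gamma$-realizable distribution.*

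### 5.3 Proof overview

The target assigns one of two labels to each point at random. A constant number of *hidden voters* represent it, with profiles close to a rival pair that nearly attains the capacity. The rest of the class consists of about $e^{Rm}$ *decoys*, which are independent of the target.

**The decoys as a lossy code.** View a query as a source sequence and a hypothesis as its reconstruction. Random decoys form a code that nearly attains the distortion-rate bound on every query at once. By convex duality, $R>C$ implies that this bound is at most the expected loss of a hidden voter plus the allowed slack. The weak learner can then answer with a decoy, unless a hidden voter has an exponentially unlikely fluctuation.

When $\varepsilon=0$, the decoy must actually tie or beat the voters. We arrange this by asking the decoy to be optimal on a small fraction of the queried points. That lowers its normalized loss by a constant factor and raises the rate by arbitrarily little.

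## 6 Conclusion

For finite base classes and black-box access, the sample size that boosting demands of a weak learner has a sharp asymptotic threshold for every finite loss. For exact minimization of the classification loss at small margins, it is about $k\ln|\mathcal H|/\gamma^2$. Other losses on the same labels replace $k$ by a logarithm or a constant, or have no positive rate at all. We leave open how large $\mathcal H$ must be before the lower bound applies, and whether a sharp constant exists in terms of the Natarajan dimension.

## References

[1] N. Brukhim, E. Hazan, S. Moran, I. Mukherjee, R. E. Schapire. Multiclass boosting and the cost of weak learning. NeurIPS, 2021.

[2] I. Mukherjee, R. E. Schapire. A theory of multiclass boosting. JMLR, 2013.

[3] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC, 2021.

[4] N. Brukhim, S. Hanneke, S. Moran. Improper multiclass boosting. COLT, 2023.

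[5] N. Brukhim, A. Daniely, Y. Mansour, S. Moran. Multiclass boosting: simple and intuitive weak learning criteria. NeurIPS, 2023.

[6] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. Of dice and games: a theory of generalized boosting. arXiv:2412.08012.

[7] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696.

[8] Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.

[9] Y. Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.

[10] A. Karbasi, K. G. Larsen. The impossibility of parallelizing boosting. ALT, 2024.

[11] X. Lyu, H. Wu, J. Yang. The cost of parallelizing boosting. SODA, 2024.

[12] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. IRE National Convention Record, 1959.

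[13] J. Ziv. Coding of sources with unknown statistics, Part II. IEEE Trans. Information Theory, 1972.

[14] R. E. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans. Information Theory, 1972.

[15] R. E. Schapire. Using output codes to boost multiclass learning problems. ICML, 1997.

[16] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## A Omitted proofs of Section 3

### A.1 Proof of Lemma 3

Choose $V<V'<C$ and fix a rival pair $(p,q)$. By Definition 2, there is a $\theta$ for which the open sets

$$\Big\{v:\max_{r\in\{p,q\}}\psi(\theta,v,r,\beta)>V'\Big\},$$

indexed by $\beta$, cover $\Delta_{\mathcal Y}$. Finitely many blocks therefore suffice for this pair.

The function $\psi$ is $\theta$-Lipschitz in $r$ for the $\ell_1$ norm, uniformly in $v$ and $\beta$. So the same $\theta$ and blocks satisfy (2) on a neighborhood of $(p,q)$. The set of rival pairs is compact. Take a finite subcover and collect its values of $\theta$ and its blocks. $\square$

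### A.2 Proof of Theorem 4

Let $p_i^*=p_\lambda(x_i)\in M_{y_i}$ be the true profiles. On the certificate, $\psi\le A_{\theta,\beta}/|\beta|\le G$, so $R<V\le G$. Also $\mu\ge mR/V$, and hence

$$\mu\ge6|\Theta|\big(KG^2/\tau^2+1/\tau\big). \tag{5}$$

**Each attempt succeeds with probability at least $1/2$.** Condition on the past and fix $\theta$. For $j=(i,\beta,s)$, write $\rho_j=\mu D_t^\theta(j)/|\beta|$, so that $\sum_j\rho_j|\beta|=\mu$. Define

$$W(h)=\sum_jN_j\big(s-\theta\tilde L(h(x_i),\beta)\big),\qquad W^*=\sum_jN_j\big(s-\theta\tilde L(p_i^*,\beta)-\theta\varepsilon|\beta|\big).$$

For fixed $h$, the Poisson moment generating function gives

$$\Lambda(h):=\ln\mathbb E\,e^{W(h)}=\sum_j\rho_j\big(e^{\,s-\theta\tilde L(h(x_i),\beta)}-1\big).$$

Comparing with (3), we obtain

$$\mu\,\mathbb E_{j\sim D_t^\theta}\varphi_j(h,\mathbf p^*)=\mathbb EW^*-\Lambda(h). \tag{6}$$

By (5), each of the following events has probability at most $1/(6|\Theta|)$.

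1. $|Q^\theta|>m$. The size has mean $\mu$ and variance at most $\mu K$, and $m-\mu=\mu\tau/R$. Apply Chebyshev's inequality and $R\le G$.
2. $W^*<\mathbb EW^*-\tau\mu$. The coefficient of $N_j$ has absolute value at most $G|\beta|$, so the variance is at most $\mu KG^2$. Apply Chebyshev's inequality.
3. Some $h\in\mathcal H$ has $W(h)>\Lambda(h)+\ln|\mathcal H|+\tau\mu$. Markov's inequality and a union bound give probability at most $e^{-\tau\mu}\le1/(\tau\mu)$.

With probability at least $1/2$, none of these events occurs for any $\theta$. Assume this is the case.

The least loss in $\mathcal H$ is at most the average loss under $\lambda$. Definition 1 therefore gives $W(h_t^\theta)\ge W^*$. By (6),

$$\mathbb E_{j\sim D_t^\theta}\varphi_j(h_t^\theta,\mathbf p^*)\le\frac{\ln|\mathcal H|}{\mu}+2\tau\le R+3\tau.$$

Thus $\mathbf p^*$ is feasible in step (c), and the attempt succeeds.

The number of successes in $N=4T+\lceil8\ln(2/\delta)\rceil$ attempts stochastically dominates $\mathrm{Bin}(N,1/2)$. By Hoeffding's inequality, it is below $T$ with probability at most $e^{-N/8}\le\delta/2$.

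**The output is consistent with $S$.** Exponential weights with step size $\alpha$, on at most $P$ actions with payoffs in $[-G,G]$, has regret at most $\ln P/\alpha+\alpha TG^2/2$ [16, Theorem 2.2]. For $\alpha=\tau/G^2$ and our $T$, this is at most $\tau T$. By step (c), every test has average payoff at most $R+4\tau$.

Fix $i,\theta,\beta$. Let $r$ be the average of the $i$th components of $\mathbf p_1,\dots,\mathbf p_T$. It lies in $M_{y_i}$ by convexity and does not depend on $\theta$ or $\beta$. Put

$$s^*=-\ln\mathbb E_{u\sim v^\theta(x_i)}e^{-\theta\tilde L(u,\beta)}\in[0,A_{\theta,\beta}],$$

and round $s^*$ down to a multiple $s$ of $\tau|\beta|$. The test $(i,\beta,s)$ has average payoff

$$\frac{s+1-e^{s-s^*}-\theta\tilde L(r,\beta)}{|\beta|}-\theta\varepsilon\ \ge\ \psi(\theta,v^\theta(x_i),r,\beta)-\tau.$$

Hence $\psi(\theta,v^\theta(x_i),r,\beta)\le R+5\tau$ for all $\theta$ and $\beta$, and the prediction at $x_i$ is $y_i$.

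**The output generalizes.** The output is determined by $|\Theta|T$ members of $\mathcal H$. It therefore lies in a fixed family of at most $|\mathcal H|^{|\Theta|T}$ classifiers. A classifier with error above $\zeta$ is consistent with $S$ with probability at most $e^{-\zeta n}$. A union bound gives the stated error with probability at least $1-\delta/2$. $\square$

## B Omitted proofs of Section 4

### B.1 Proof of Theorem 5

Suppose $\varepsilon\ge\varepsilon^*$, and let $p,q,v$ attain (4). Jensen's inequality gives $-\ln\mathbb E_ve^{-\theta L(u,\beta)}\le\theta L(v,\beta)$. So $\psi(\theta,v,r,\beta)\le\theta(\varepsilon^*-\varepsilon)\le0$ for all $\theta$, all $\beta$ and both $r\in\{p,q\}$. Thus $C=0$.

Suppose $\Delta>0$. For every rival pair and every $v$, some $r\in\{p,q\}$ and some $z$ satisfy $L(v,z)-L(r,z)\ge\varepsilon^*$. Hoeffding's lemma gives

$$\psi(\theta,v,r,\{z\})\ge\theta\Delta-\theta^2/8.$$

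Hence $\Theta=\{4\Delta\}$ and the singleton blocks form a certificate of value $2\Delta^2$. Apply Theorem 4 with $R=\Delta^2$. Here $K=1$, $G=O(\Delta)$ and $\tau=\Delta^2/6$, so $m_0=O(1/\Delta^2)$ and $T$ is as stated. $\square$

### B.2 Proof of Theorem 6

We use the standard identities, for $0\le x<1$,

$$I(x)=\sup_{s\ge0}\,(sx-\ln\cosh s)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad\text{so}\qquad\frac{x^2}2\le I(x)\le\frac{x^2}{2(1-x^2)}. \tag{7}$$

For a block $\beta$, let $F(u)$ count the elements of $\beta$ that are prefixes of $u$. Then

$$|\beta|\,\psi(\theta,v,r,\beta)=\theta\,\mathbb E_rF-\ln\mathbb E_ve^{\theta F}-\theta\varepsilon|\beta|. \tag{8}$$

A *deviation* of $a\in\Sigma^d$ is obtained by taking a nonempty prefix of $a$ and changing its last letter. There are $\kappa-1$ deviations. Every label other than $a$ begins with exactly one of them, and $a$ begins with none.

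**Lower bound on $C$.** We may assume $\Gamma>0$. If $p\in M_a$ and $q\in M_b$ with $a\neq b$, then $(p_a-q_a)+(q_b-p_b)\ge2\gamma$. By symmetry, assume $p_a-q_a\ge\gamma$.

Use the block $\{a\}$ with $p$, and the block of all deviations of $a$ with $q$. Their sizes sum to $\kappa$. With $\alpha=v_a$, the two values of (8) sum to

$$\theta(1+p_a-q_a-\kappa\varepsilon)-\ln\big[(1-\alpha+\alpha e^\theta)(\alpha+(1-\alpha)e^\theta)\big].$$

By the AM–GM inequality, this is at least $\theta\Gamma-2\ln\cosh(\theta/2)$ for every $v$. So one of the two values of $\psi$ is at least a $1/\kappa$ fraction of that quantity. Optimizing $\theta$ gives $C\ge2I(\Gamma)/\kappa\ge\Gamma^2/\kappa$.

**Upper bound on $C$.** Let $a$ and $b$ differ only in their last letter, so that $b$ is a deviation of $a$. Extend each of the other $\kappa-2$ deviations to a full label, called a *filler*. Put $g=\gamma$ if $\kappa\ge3$, and $g=0$ if $\kappa=2$. Define $p$ by

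$$p_a=\frac{1-g+\gamma}2,\qquad p_b=\frac{1-g-\gamma}2,$$

with the remaining mass $g$ spread equally over the fillers. Obtain $q$ by swapping $a$ and $b$. This is a rival pair; when there are fillers, that uses $\gamma\le1/4$. Set

$$R=\frac1\kappa\sup_{\theta\ge0}\big[\theta(\gamma-\kappa\varepsilon)-2(1-g)\ln\cosh(\theta/2)\big]=\frac{2(1-g)}{\kappa}\,I\Big(\frac{\Gamma}{1-g}\Big).$$

We show that $C\le R$. Fix $\theta>0$ and let $\zeta=\varepsilon+R/\theta$. Let $v$ give each filler $u$ mass $\max\{p_u-\zeta,0\}$, and split the remaining mass equally, with $v_a=v_b=\alpha$. Then $2\alpha\ge1-g$.

By the symmetry between $a$ and $b$, it suffices to prove $\psi(\theta,v,p,\beta)\le R$ for every $\beta$. Write $p(z)$ and $v(z)$ for the mass of the labels beginning with $z$. By (8), the claim is

$$\theta\sum_{z\in\beta}\big(p(z)-v(z)-\zeta\big)\ \le\ \ln\mathbb E_ve^{\theta F}-\theta\,\mathbb E_vF. \tag{9}$$

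Every term with $z\notin\{a,b\}$ is nonpositive, for one of two reasons.

- If $z$ is a prefix of both $a$ and $b$, then the labels of positive mass not beginning with $z$ are fillers. On these $v\le p$, so $p(z)\le v(z)$.
- If $z$ is a prefix of neither, then it is a prefix of at most one filler, so $p(z)-v(z)\le\zeta$.

Suppose there are fillers and $v$ gives them no mass. Then $\alpha=1/2=p_a\ge p_b$, so the terms for $a$ and $b$ are also nonpositive. In this case (9) follows from Jensen's inequality.

Otherwise $\alpha=(1-g+(\kappa-2)\zeta)/2$. Let $i$ and $j$ be the multiplicities of $a$ and $b$ in $\beta$. The left side of (9) is at most

$$\frac\theta2\big(\gamma(i-j)-\kappa\zeta(i+j)\big)\le\frac{|i-j|}2\big(\theta(\gamma-\kappa\varepsilon)-\kappa R\big)\le(1-g)\,|i-j|\ln\cosh(\theta/2).$$

For the right side, condition on whether $u\in\{a,b\}$ and apply Jensen's inequality. Since $F(a)-F(b)=i-j$, the right side is at least

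$$2\alpha\ln\cosh\big(\theta|i-j|/2\big)\ge(1-g)\,|i-j|\ln\cosh(\theta/2).$$

The last step uses the convexity of $\ln\cosh$ and the integrality of $i-j$. This proves (9).

Finally, (7) gives

$$\kappa R\le\frac{(1-g)\Gamma^2}{(1-g)^2-\Gamma^2}\le\frac{\Gamma^2}{1-2\gamma}\qquad\text{for }\gamma\le1/4.$$

For $\kappa=2$ and any $\gamma$, the lower bound $2I(\Gamma)/\kappa$ and the upper bound $R$ both equal $I(\Gamma)$. $\square$

### B.3 Proof of Corollary 7

For $a\ne b$, let $\beta_{ab}$ contain $a$ twice, omit $b$, and contain every other label once. Its size is $k$. Put $\sigma(u)=\mathbb 1[u=a]-\mathbb 1[u=b]$. For $p\in M_a$, $q\in M_b$ and $\theta=\gamma$,

$$k\,\psi(\gamma,v,p,\beta_{ab})\ge\gamma^2-\ln\mathbb E_ve^{\gamma\sigma},\qquad k\,\psi(\gamma,v,q,\beta_{ba})\ge\gamma^2-\ln\mathbb E_ve^{-\gamma\sigma}.$$

One of the two expectations is at most $\cosh\gamma\le e^{\gamma^2/2}$. These blocks therefore form a certificate of value $V=\gamma^2/(2k)$.

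Apply Theorem 4 with $R=V/2$. Here $K=k$, $G=O(\gamma/k)$ and $\tau=\gamma^2/(24k)$, so $m_0=O(k/\gamma^2)$ and $T$ is as stated. $\square$

### B.4 Proof of Theorem 8

**Upper bound.** Let $U$ be uniform on $\mathcal Y$, and take

$$p=\gamma\delta_a+(1-\gamma)U,\qquad q=\gamma\delta_b+(1-\gamma)U,\qquad v=\gamma\delta_a+\gamma\delta_b+(1-2\gamma)U.$$

Then $L(v,z)-L(p,z)=\gamma\big(L(b,z)-L(U,z)\big)\le\gamma(\eta+1/k)\le2\eta\gamma$. The same bound holds for $q$.

**Lower bound.** Write

$$L(u,z)=(1-\eta/2)\,\mathbb 1[u\ne z]+(\eta/2)\,\sigma_{uz},$$

where $\sigma$ is a symmetric matrix of random signs with zero diagonal. Let $\omega=\sqrt{6\ln k/k}$. By Hoeffding's inequality and a union bound, with probability at least $1-2/k$,

$$\Big|\frac1k\sum_z\sigma_{uz}\Big|\le\omega\quad\text{and}\quad\Big|\frac1k\sum_z\sigma_{uz}\sigma_{u'z}\Big|\le\omega\qquad\text{for all }u\ne u'. \tag{10}$$

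Assume (10), and let $p\in M_a$, $q\in M_b$ and $v$ attain (4). Put $t_z=(\sigma_{bz}-\sigma_{az})/2\in[-1,1]$. Average the inequalities $L(v,z)-L(r,z)\le\varepsilon^*$, with weight $(1+t_z)/(2k)$ for $r=p$ and weight $(1-t_z)/(2k)$ for $r=q$. This gives

$$\varepsilon^*\ge\frac1k\sum_z\Big(L(v,z)-\frac{L(p,z)+L(q,z)}2\Big)+\frac1{2k}\sum_zt_z\big(L(q,z)-L(p,z)\big).$$

By (10), the first term is at least $-\eta\omega$.

For the second term, let $w=q-p$. Then $\sum_uw_u=0$, $\|w\|_1\le2$ and $w_b-w_a\ge2\gamma$. Moreover,

$$L(q,z)-L(p,z)=\frac\eta2\sum_uw_u\sigma_{uz}-\Big(1-\frac\eta2\Big)w_z.$$

By (10), $\frac1k\sum_zt_z\sum_uw_u\sigma_{uz}\ge\gamma(1-1/k)-2\omega$. Altogether,

$$\varepsilon^*\ge\frac{\eta\gamma}4\Big(1-\frac1k\Big)-\frac{3\eta\omega}2-\frac1k\ge\eta\gamma\Big(\frac{15}{64}-\frac3{80}-\frac1{16}\Big)\ge\frac{\eta\gamma}8.\qquad\square$$

## C Lower Bound: Omitted proofs of Section 5

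Fix $C<R_0<R_1<R$. By Definition 2, there is a rival pair $p\in M_a$, $q\in M_b$ such that every $\theta>0$ has a $v_\theta$ with

$$\psi(\theta,v_\theta,r,\beta)\le R_0\qquad\text{for all }r\in\{p,q\}\text{ and all blocks }\beta. \tag{11}$$

Choose $\xi\in(0,1/4)$ so small that

$$R_0+\ln\frac1{1-\xi}+\xi+5\xi\ln\frac k\xi<R_1. \tag{12}$$

Let $K_0=\lceil1/\xi\rceil$ and $N_0=2(|\mathcal Z|+1)^{K_0}$. These quantities do not depend on $m$. Throughout, $|\mathcal X|=\lceil e^m\rceil$ and $m$ is sufficiently large.

### C.1 The construction of the decoys

A query $Q$ of size at most $m$ attaches a block $\beta_x$ to each of at most $m$ distinct points. Write $\tilde L(h,Q)=\sum_x\tilde L(h(x),\beta_x)$.

A *marked query* also assigns each of its points a profile $r_x\in\{p,q\}$. The *kind* of $x$ is $(\beta_x,r_x)$. A kind is *common* if its block has size at most $K_0$ and at least $\xi m/N_0$ points have that kind.

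At most $\xi m$ points have blocks larger than $K_0$. At most $N_0$ kinds have blocks of size at most $K_0$. So at most $2\xi m$ points have an uncommon kind.

List the common kinds as $(\beta_j,r_j)$, with $N_j$ points each, and define

$$E(Q)=\sum_jN_j\,\tilde L(r_j,\beta_j).$$

**Lemma 11.** *For every marked query there are distributions $v$ and $(w_j)$ on $\mathcal Y$ such that*

$$\sum_jN_j\,\mathrm{KL}(w_j\|v)\le R_0m\qquad\text{and}\qquad\sum_jN_j\,\tilde L(w_j,\beta_j)\le E(Q)+\varepsilon|Q|.$$

*Proof.* Minimize the second sum subject to the first inequality. Relative entropy is jointly convex and lower semicontinuous, so this is a convex program and its minimum is attained. The choice $w_j=v$ is strictly feasible, since $R_0>0$. By Lagrangian duality, the minimum equals

$$\sup_{t\ge0}\ \inf_{v,(w_j)}\Big[\sum_jN_j\big(\tilde L(w_j,\beta_j)+t\,\mathrm{KL}(w_j\|v)\big)-tR_0m\Big],$$

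where the infimum is over choices with finite relative entropies.

For $t=0$ the infimum is $0$. For $t=1/\theta$, take $v=v_\theta$ and $w_j(u)\propto v(u)e^{-\theta\tilde L(u,\beta_j)}$. By (11),

$$\tilde L(w_j,\beta_j)+t\,\mathrm{KL}(w_j\|v)=-t\ln\mathbb E_ve^{-\theta\tilde L(u,\beta_j)}\le\tilde L(r_j,\beta_j)+(\varepsilon+tR_0)|\beta_j|.$$

Sum these inequalities with weights $N_j$, and use $\sum_jN_j|\beta_j|\le|Q|\le m$. $\square$

**Lemma 12.** *There is a class $\mathcal H_0$ of size at most $e^{Rm}/2$ such that every marked query has an $h\in\mathcal H_0$ with*

$$\tilde L(h,Q)\le(1-\xi)E(Q)+\varepsilon|Q|. \tag{13}$$

*Proof.* Fix a marked query, and take $v,(w_j)$ from Lemma 11. Put $A=\sum_jN_j\tilde L(w_j,\beta_j)$ and $v'=(1-\xi)v+\xi U$, where $U$ is uniform. We first bound the probability of (13) when the values $h(x)$ are independent with law $v'$.

In each common kind, designate $\lfloor(1-2\xi)N_j\rfloor$ points as *free*. At most $4\xi m+N_0\le5\xi m$ points of $Q$ are not free. With probability at least $(\xi/k)^{5\xi m}$, the hypothesis has normalized loss zero on all of them.

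On the free points, consider the alternative product law in which points of kind $j$ have law $w_j$. Under this law, two events are of interest.

- The total normalized loss is nonnegative and has mean at most $(1-2\xi)A$. By Markov's inequality, it is at most $(1-\xi)A$ with probability at least $\xi$.
- The log-likelihood ratio against $v'$ has mean at most $R_0m+m\ln\frac1{1-\xi}$, because $v'\ge(1-\xi)v$. Each of its independent summands has second moment at most $2k+2\ln^2(k/\xi)$. By Chebyshev's inequality, it exceeds its mean by more than $\xi m$ with probability at most $\xi/2$.

Change measure on the event that the loss is small and the log-likelihood ratio is not too large. Under $v'$, the free points then have loss at most $(1-\xi)A$ with probability at least

$$\frac\xi2\exp\Big(-m\Big[R_0+\ln\frac1{1-\xi}+\xi\Big]\Big).$$

This event is independent of the event on the other points. Together they imply (13), by Lemma 11.

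Next we remove the dependence of $v'$ on the query. Draw a decoy by choosing a distribution uniformly from $\Delta_{\mathcal Y}$, and then drawing all its values independently from that distribution. Consider a sequence of $N\le m$ labels, and let $B$ be the number of its rearrangements. Under the decoy law its probability is $1/\big(B\binom{N+k-1}{k-1}\big)$. Under independent draws from $v'$ its probability is at most $1/B$. So passing to the decoy law loses a factor of at most $(m+1)^k$.

By (12), one decoy therefore satisfies (13) with probability at least $e^{-R_1m}$, uniformly over marked queries. Draw $\lfloor e^{Rm}/2\rfloor$ independent decoys. All of them fail on a given marked query with probability at most $\exp(-e^{(R-R_1)m}/4)$. There are at most $(2|\mathcal X||\mathcal Z|+1)^m=e^{O(m^2)}$ marked queries, so a union bound completes the proof. $\square$

### C.2 Proof of Theorem 9

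**The hidden voters.** Fix an integer $J\ge2(k+1)/(\xi(1-\gamma))$. For $u\ne a$, let $p'_u$ be $(1-\xi/2)p_u$ rounded up to a multiple of $1/J$. Give the remaining mass to $a$. Then

$$p'_a\ge(1-\xi/2)p_a+\xi/2-k/J.$$

Hence $p'\ge(1-\xi/2)p$ coordinatewise. Also $p'\in M_a$, since its margin is at least $(1-\xi/2)\gamma+\xi/2-(k+1)/J\ge\gamma$. Define $q'\in M_b$ in the same way.

Choose $f:\mathcal X\to\{a,b\}$ uniformly at random. At each $x$, form a list of $J$ labels with frequencies $p'$ if $f(x)=a$, and with frequencies $q'$ otherwise. Shuffle these lists uniformly and independently, and let $g_1(x),\dots,g_J(x)$ be the shuffled list at $x$.

Set $\mathcal H=\mathcal H_0\cup\{g_1,\dots,g_J\}$, so that $\ln|\mathcal H|\le Rm$. Let $\mathbf D$ be uniform on the pairs $(x,f(x))$. The uniform vote over $g_1,\dots,g_J$ shows that $\mathbf D$ is $\gamma$-realizable.

**The weak learner.** The *blind answer* to $Q$ is the first minimizer of $L(\cdot,Q)$ in $\mathcal H_0$, under a fixed ordering. The weak learner returns the blind answer whenever Definition 1 permits it. Otherwise it returns a minimizer over $\mathcal H$. This is a valid $(m,\varepsilon)$-weak learner.

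**One query.** Fix $f$ and $Q$. Mark $x$ with $p$ if $f(x)=a$, and with $q$ otherwise. Fix a voter $g_t$, a common kind $j$, and a label $u$ in the support of $r_j$.

The number of points of that kind on which $g_t$ predicts $u$ is binomial with $N_j$ trials. Its success probability is at least $\max\{1/J,\,(1-\xi/2)r_j(u)\}$. By the multiplicative Chernoff bound, this number is below $(1-\xi)r_j(u)N_j$ with probability at most $\exp\big(-\xi^3m/(8JN_0)\big)$.

There are at most $JN_0k$ choices of $(t,j,u)$, and normalized losses are nonnegative. So there is a constant $c_1\in(0,1]$ such that, with probability at least $1-e^{-c_1m}$,

$$\tilde L(g_t,Q)\ge(1-\xi)E(Q)\qquad\text{for all }t.$$

On this event, (13) shows that the blind answer is permitted.

**The whole interaction.** Consider the *blind run*, in which the booster has the same training set and random bits but always receives blind answers. Given $f$, the training set and the random bits, its queries are fixed and the shuffles are still independent and uniform. Thus all its answers are permitted, except with probability at most $e^{cm}e^{-c_1m}$. When they are all permitted, the real run coincides with the blind run.

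The output of the blind run is independent of the values of $f$ outside the training set. Its expected error is therefore at least $\frac12(1-e^{cm}/|\mathcal X|)$. With $c=c_1/3$, the real run has expected error at least

$$\tfrac12-\tfrac12e^{(c-1)m}-e^{(c-c_1)m}\ge\tfrac12-e^{-cm}.$$

Some fixed choice of $f$ and the shuffles attains this bound. $\square$

### C.3 Proof of Corollary 10

Let $\varepsilon'=\max\{\varepsilon^*,0\}$, $\Delta=\varepsilon-\varepsilon'$ and $R=\Delta^2/4$. By Theorem 5, $C(L,\gamma,\varepsilon')=0<R$.

Given a reweighting booster, form a booster in the model of Definition 1 by replacing each queried distribution with $m$ independent draws from it. Theorem 9 provides a constant $c'>0$ such that, if this booster uses at most $e^{c'm}$ examples and calls, it has expected error at least $1/2-o(1)$ on some instance. That instance consists of a class with $\ln|\mathcal H|\le Rm\le m$, an $(m,\varepsilon')$-weak learner $\mathcal W$, and a $\gamma$-realizable distribution.

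Define a reweighting learner that draws $m$ examples and applies $\mathcal W$. If the answer is not $\varepsilon$-optimal for the queried distribution, it returns an optimal hypothesis instead. This correction is needed only if the empirical and expected losses of some hypothesis differ by more than $\Delta/2$. By Hoeffding's inequality, that has probability at most $2|\mathcal H|e^{-m\Delta^2/2}\le2e^{-Rm}$ per call.

With $c=\min\{c',R/2\}$, the two interactions coincide with probability $1-o(1)$, which proves the claim. $\square$
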